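\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{T}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{CC}{Corollary}
\newtheorem{LL}{Lemma}
\newcommand{\pr}{{\rm pr}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\bh}{\mathbf h}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{\bf Sequential Causal Inference in Point Parametrization for General Outcomes and Treatment Sequences of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider one outcome observed at the end of a treatment sequence with time-dependent confounding. Yin and Wang (2014) proved that the estimated point effects of treatments at different times are independent, provided that the outcome is normal, its variance is known and constant, and the treatments and covariates are held fixed. In this article, we drop these three conditions. We (1) give necessary and sufficient conditions for the independence in the fixed design, (2) bound the error made by ignoring the correlations in the random design, for every sample size and sequence length, with the best possible constants $-1$ and $4$, and (3) prove a normal approximation for linear combinations of the score functions and give an exactly unbiased estimate of their variance. The error bounds in (3) decrease as a power of the sample size and need only a moment of order greater than two. They do not depend on the length of the sequence, the number of strata or the unknown assignment probabilities. We thus obtain confidence regions for net effects of treatments with asymptotically nominal coverage, even when there are far more treatment times than units.
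\end{abstract}

\section{Introduction}
A patient may be treated many times before the outcome of interest is measured, and the covariates that guide each treatment are usually affected by the earlier ones. The $G$-formula of Robins (1986) identifies the causal effect of such a sequence, but the number of its parameters grows exponentially with the length $T$ of the sequence.

Yin \& Wang (2014) proposed to work with the point effects of treatments and to estimate net effects by regression of the estimated point effects. The method rests on their Theorem 1: given all treatments and covariates, estimates at different times are independent if the outcome is normal with a known constant variance. For other outcomes they argued informally that the correlations are negligible. The approach was developed further by Wang \& Yin (2020a, 2020b). The latter article allows for random treatments and covariates. It takes zero conditional correlation as an assumption for non-normal outcomes, and its normal limit is for fixed $T$ and fixed strata.

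Net effects can also be estimated by $g$-estimation (Robins 1994). Lewis \& Syrgkanis (2020) gave finite-sample error bounds for $g$-estimates, which grow polynomially or exponentially in $T$. Their normal limit for $N$ independent units keeps $T$ fixed and requires products of nuisance errors to be $o(N^{-1/2})$. For stratum averages this amounts to $o(N^{1/2})$ strata. Many small strata are well understood when $T=1$ (Robins, Breslow \& Greenland 1986; Cattaneo et al.\ 2018; Qiu et al.\ 2024; Zeng et al.\ 2024). In a long sequence, however, the same $N$ outcomes are regrouped $T$ times, by variables that depend on earlier treatments. We know of no normal approximation that covers this situation.

In this article, we determine how far the independence theorem extends, and we prove a normal approximation that is uniform over $T$ and over the strata. Section 2 fixes the notation. Section 3 treats the dependence between times in finite samples. Section 4 contains the main result, Theorem \ref{t2}, and applies it to net effects and sequential causal effects. Section 5 gives two examples and Section 6 some remarks. The proofs are in Supplementary Material A.

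\section{Background and Notation}

\subsection{Point and net effects of treatments}
We observe $N$ independent copies of $(\mathbf x_0,z_1,\mathbf x_1,\ldots,\mathbf x_{T-1},z_T,y)$, and a subscript $i$ refers to unit $i$. The treatments $z_t$ and covariates $\mathbf x_t$ take finitely many values, $z_t=0$ is the control treatment, and $\mathbf x_0$ may be absent. The history before $z_t$ is $\bh_t=(\mathbf z_1^{t-1},\mathbf x_0^{t-1})$. At each time there are at least two treatments, each with positive probability given $\bh_t$. No lower bound on these probabilities is assumed. We write $I(\cdot)$ for an indicator, $|\cdot|$ for the Euclidean norm, and $\|X\|_p=(E|X|^p)^{1/p}$.

The point effect and the net effect of $z_t$ are
$$
\theta(\bh_t,z_t)=E(y\mid \bh_t,z_t)-E(y\mid \bh_t,z_t=0),
$$
$$
\phi(\bh_t,z_t)=E\{y(\mathbf z_1^{t},\mathbf 0)-y(\mathbf z_1^{t-1},\mathbf 0)\mid \bh_t\},
$$
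where $y(\cdot)$ is the potential outcome. Under consistency and no unmeasured confounding, which we assume whenever net effects are discussed,
\begin{equation}\label{blip}
E\Big\{y-\sum_{s=t}^T\phi(\bh_s,z_s)\ \Big|\ \bh_t,z_t\Big\}=E\{y(\mathbf z_1^{t-1},\mathbf 0)\mid \bh_t\}
\end{equation}
(Robins 1994; Yin \& Wang 2014, Section 3.2).

Let $n(\cdot)$ be the number of units in a stratum and $\widehat\pr$ a sample proportion. For a value $\bh$ of $\bh_t$, the score function derived by Yin and Wang for $\theta(\bh,z)$ is
\begin{equation}\label{score}
U(\bh,z)=\sum_{i:\,\bh_{it}=\bh}\{I(z_{it}=z)-\widehat\pr(z\mid\bh)\}\{y_i-\theta(\bh,z_{it})\}.
\end{equation}
Let $\mathbf U_t$ be the vector of these scores at time $t$. It involves no point effect from another time. Given the treatments and covariates, $\mathbf U_t$ and the estimated treatment contrasts at time $t$ are affine functions of each other.

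\subsection{Assignment conditions and pooled strata}
In a long sequence, few units share a history. We therefore allow strata to be pooled by a known function $g_t$ of $\bh_t$ such that
\begin{equation}\label{assign}
\pr(z_t\mid\bh_t)=\pr(z_t\mid g_t),\qquad t=1,\ldots,T.
\end{equation}
These probabilities are unknown and may change arbitrarily with $t$. The choice $g_t=\bh_t$ is always allowed, and $g_t=(z_{t-1},\mathbf x_{t-1})$ is the Markov assignment of Yin \& Wang (2014, Section 4.3). Their argument uses the corresponding equality between sample proportions. We need (\ref{assign}) only in the population, and we place no restriction on the covariate process.

Let $A_{it}=\{j:g_{jt}=g_{it}\}$ be the stratum of unit $i$ at time $t$, and let $n_{it}$ be its size.

\subsection{Linear combinations of score functions}
A response $u$ is any square-integrable function of the data of one unit. Put
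$$
m_t=E(u\mid\bh_t),\quad \mu_t=E(u\mid\bh_t,z_t),\quad \eta_t=\mu_t-m_t,\quad r_t=u-\eta_t .
$$
For coefficients $c_t(g,z)$, let $c_{it}=c_t(g_{it},z_{it})$ and
\begin{equation}\label{L}
w_{it}=c_{it}-\frac1{n_{it}}\sum_{j\in A_{it}}c_{jt},\qquad
L_t=\sum_{i=1}^Nw_{it}r_{it},\qquad L=\sum_{t=1}^TL_t .
\end{equation}
Adding a function of $g_t$ to $r_t$ does not change $L_t$. Two cases are of interest.
\begin{description}
\item[Case P (point effects).] Take $g_t=\bh_t$ and $u=y$. Then $r_t$ can be replaced by $y-\theta(\bh_t,z_t)$, so that $L_t=\sum_{\bh,z}c_t(\bh,z)U(\bh,z)$. Thus $L$ is a general linear combination of the scores (\ref{score}).
\item[Case N (net effects).] Take any $g_t$ satisfying (\ref{assign}) and $u=y-\sum_{t}\phi(\bh_t,z_t)$. By (\ref{blip}), $\eta_t=0$ and $r_t=u$. Thus $L_t$ is a combination of estimated point effects on pooled strata, less the part explained by the net effects. It is also a $g$-estimating function with a saturated model for $\pr(z_t\mid g_t)$.
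\end{description}

\section{Dependence between Point Effects at Different Times}

\subsection{Fixed treatments and covariates}
We begin in the setting of Yin and Wang. Call a stratum $\bh_t$ \emph{split} if its units receive at least two different treatments at time $t$. Call it \emph{resplit} if it is split and lies inside a split stratum of an earlier time.

\begin{PP}\label{p1}
Condition on all treatments and covariates, and let the $y_i$ be independent with finite variances $\sigma_i^2$.
\begin{enumerate}
\item[(a)] $\mathbf U_1,\ldots,\mathbf U_T$ are uncorrelated if and only if, in every resplit stratum, all observed treatment groups have the same average of $\sigma_i^2$.
\item[(b)] They are independent if and only if, in addition, every $y_i$ in a resplit stratum is normal or constant.
\end{enumerate}
\end{PP}

This contains the independence between times proved by Yin and Wang. It also shows that, for other outcomes, only approximate independence can be expected.

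\subsection{Random treatments and covariates}
From now on, all moments include the sampling variability of treatments and covariates. Let $v_t=\var(u\mid\bh_t,z_t)$, and let $\omega$ be the difference between its largest and smallest values over all times, histories and treatments. We say that the variances are \emph{balanced} if $v_t$ does not depend on $z_t$ for $t\ge2$. Since $v_t$ includes variation due to later covariates, balance may fail even when $\var(y\mid\bh_T,z_T)$ is constant. Put
$$
\cI=\sum_{t=1}^T\sum_{i=1}^NE(w_{it}^2).
$$
In Case P, this is the expectation of the conditional variance of $L$ in the unit-variance model of Yin and Wang.

In the next theorem only, $c_t$ may depend on the counts $n(g_t,z_t)$ at time $t$. The theorem therefore covers the errors $\hat\theta(\bh,z)-\theta(\bh,z)$ themselves, set to zero when a required group is empty: take $c_t(\bh,z)=1/n(\bh,z)$ and $c_t(\bh,0)=-1/n(\bh,0)$.

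\begin{T}\label{t1}
In Cases P and N, the following hold for all $N$ and $T$.
\begin{enumerate}
\item[(a)] $E(L_t)=0$, and for $s<t$,
\begin{equation}\label{cov}
\cov(L_s,L_t)=\sum_{i=1}^NE(w_{is}w_{it}v_{it}).
\end{equation}
This is zero if the variances are balanced. In Case P with $N\ge3$, balance is also necessary for $\mathbf U_1,\ldots,\mathbf U_T$ to be uncorrelated.
\item[(b)] With or without balance,
\begin{equation}\label{sharp}
-\omega\,\cI\ \le\ \var(L)-\sum_{t=1}^T\var(L_t)\ \le\ 4\,\omega\,\cI .
\end{equation}
\end{enumerate}
The constants $-1$ and $4$ are the best that hold for all $N$ and $T$. The constant $4$ cannot be lowered even for outcomes that are normal with variance one given all treatments and covariates.
\end{T}

With known nuisance functions, orthogonality under balance is familiar from the efficiency theory of Robins (1994). Formula (\ref{cov}) is exact for estimated proportions and strata of any size. Part (b) shows that the $T(T-1)$ covariances, measured against $\omega\cI$, do not accumulate with $T$. Its proof adapts the classical derivation of the martingale Carleson embedding theorem from Doob's inequality; see Lai (2014) for the relation between the two.

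\section{Estimating Sequential Causal Effects for Sequences of Any Length}

\subsection{Variance of the score functions}
Henceforth the coefficients are nonrandom. Let $a_t=\max_{z,z'}|c_t(g_t,z)-c_t(g_t,z')|$, and scale the coefficients so that
\begin{equation}\label{norm}
\sum_{t=1}^Ta_t^2\le1\quad\mbox{with probability one.}
\end{equation}
For each pair of units, add up their contrasts over the times at which they share a stratum:
$$
d_{ij}=\sum_{t=1}^T\frac{I(j\in A_{it})}{n_{it}}(c_{it}-c_{jt})(r_{it}-r_{jt}).
$$
Then $L=\sum_{i<j}d_{ij}$. We estimate $V=\var(L)$ by
\begin{equation}\label{vhat}
\hat V=\sum_{i=1}^N\Big(\sum_{j=1}^Nd_{ij}\Big)^2-\sum_{i<j}d_{ij}^2 .
\end{equation}
This has the form of the variance estimate for dyadic data (Aronow et al.\ 2015), although here each $d_{ij}$ depends on all units through $n_{it}$. In Cases P and N, both $L$ and $\hat V$ can be computed from the data and the hypothesized effects alone.

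\subsection{Outcome of general distribution}
Let $Z$ be standard normal. The Wasserstein distance $d_W(X,Z)$ is the supremum of $|Ef(X)-Ef(Z)|$ over functions $f$ with Lipschitz constant one.

\begin{T}\label{t2}
Let $q>2$ and $0<\delta<(q-2)/(2q+8)$. There is a constant $C$, depending only on $q$ and $\delta$, with the following property. Suppose that (\ref{assign}) and (\ref{norm}) hold and that $u$ is a response with $\|u-Eu\|_q\le\sigma$, where $0<\sigma<\infty$. Put $\nu=V/(N\sigma^2)$. Then, for all $N$ and $T$,
\begin{enumerate}
\item[(a)] $E(L)=0$ and $E(\hat V)=V$;
\item[(b)] $\nu\le C$ and $E|\hat V-V|\le C\sigma^2N^{1-\delta}$;
\item[(c)] $d_W(L/\sqrt V,Z)\le C\nu^{-3/2}N^{-\delta}$, if $V>0$.
\end{enumerate}
\end{T}

There is no condition on $T$, on the number or sizes of the strata, on the variance function, or on the decay of dependence over time. For a response with moments of all orders, $\delta$ can be taken arbitrarily close to the classical exponent $1/2$.

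The theorem restores independence in the limit. Since $d_W(L/\sqrt V,Z)\le2$ and $\min(\nu^{1/2},\nu^{-1}N^{-\delta})\le N^{-\delta/3}$, Theorems \ref{t1}(a) and \ref{t2}(c) give, in Cases P and N with balanced variances,
\begin{equation}\label{indep}
\left|E\exp\Big(\frac{{\rm i}\sum_tL_t}{\sigma\sqrt N}\Big)-\prod_{t=1}^T\exp\Big\{-\frac{\var(L_t)}{2N\sigma^2}\Big\}\right|\le CN^{-\delta/3}.
\end{equation}
Thus, at all arguments satisfying (\ref{norm}), the joint characteristic function of the scores is close to that of $T$ independent normal vectors, however large $T$ is. Without balance, the normal approximation still holds, and $\hat V$ accounts for the correlations.

\subsection{Net effects and sequential causal effects}
Suppose that the net effects follow a pattern $\phi(\bh_t,z_t)=\mathbf b_t(\bh_t,z_t)'\phi$, with known $\mathbf b_t$ and unknown $\phi\in\mathbb R^K$. In Yin \& Wang (2014), $\mathbf b_t$ consists of the indicators of $K$ classes of strata. Let $\mathbf b=\sum_t\mathbf b_t$, and write $\mathbf b_{(i)}$ for its value on unit $i$.

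Choose $K$ sets of coefficients, each satisfying (\ref{norm}), and let $\mathbf M_i$ be the vector of the $K$ sums $\sum_tw_{it}$. In Case N,
$$
\mathbf L(\phi)=\sum_i\mathbf M_i(y_i-\mathbf b_{(i)}'\phi).
$$
The root of this function is
$$
\hat\phi=\hat{\mathbf J}^{-1}\sum_i\mathbf M_iy_i,\qquad\mbox{where}\quad \hat{\mathbf J}=\sum_i\mathbf M_i\mathbf b_{(i)}'.
$$
Let $\hat{\mathbf V}(\phi)$ be (\ref{vhat}) with $r_{it}=y_i-\mathbf b_{(i)}'\phi$ and with outer products in place of squares. Let $\mathbf J=E(\hat{\mathbf J})$, and let $\mathbf V$ be the covariance matrix of $\mathbf L(\phi)$ at the true $\phi$.

\begin{CC}\label{c1}
Let $N\to\infty$ with $K$ and $q>2$ fixed. Everything else, including $T$, the strata and the distribution of the data, may depend on $N$. Suppose that $\|u-Eu\|_q\le\sigma$ for $u=y-\mathbf b'\phi$, and that the eigenvalues of $\mathbf V/(N\sigma^2)$ are bounded away from zero.
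\begin{enumerate}
\item[(a)] At the true $\phi$, $\mathbf L(\phi)'\hat{\mathbf V}(\phi)^{-1}\mathbf L(\phi)$ converges in distribution to $\chi^2_K$.
\item[(b)] Suppose also that $\mathbf J$ is invertible and $\sqrt N\,|\mathbf J^{-1}|\,\|\mathbf b-E\mathbf b\|_q\to0$. Then, for any nonrandom vectors $\ell\neq0$,
$$
\frac{\ell'(\hat\phi-\phi)}{\{\ell'\hat{\mathbf J}^{-1}\hat{\mathbf V}(\hat\phi)(\hat{\mathbf J}^{-1})'\ell\}^{1/2}}
$$
converges in distribution to $Z$.
\end{enumerate}
\end{CC}

Inverting the test in (a) gives a confidence region for $\phi$. A sequential causal effect equals $\ell'\phi$, where $\ell$ is the difference between the means of $\mathbf b$ under the two treatment sequences (Yin \& Wang 2014, Section 3.3). Hence (b) gives a confidence interval whenever $\ell$ is known, for instance for static sequences and a pattern that involves no covariates.

\section{Illustration}

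\subsection{A binary outcome}
Let $z_1$ and $z_2$ be independent fair coins. Let $y$ be a fair coin if $z_1=z_2=1$, and zero otherwise. Consider the score at time 1 and the score at time 2 in stratum $z_1=1$. Divided by $N$, their variances tend to $3/128$ and $1/64$, and by (\ref{cov}) their covariance tends to $1/64$. The correlation therefore tends to $(2/3)^{1/2}\approx0.82$. So the correlations cannot in general be neglected for binary outcomes, even at $T=2$.

\subsection{A long treatment sequence}
We extend the example of Yin \& Wang (2014, Section 5.1). The treatments are binary and have a common net effect $\phi$, so that $b=\sum_tz_t$. Their example has four pooled strata at each time. We allow up to $N$ strata at each time, and hence up to $NT$ unknown assignment probabilities $\pi_t=\pr(z_t=1\mid g_t)$. Suppose that $\pi_t(1-\pi_t)\ge\pi_*$, $v_T\ge v_*$ and $\|u-Eu\|_q\le\sigma$, for fixed positive $\pi_*$, $v_*$ and $\sigma$. Take $c_t=z_t/\sqrt T$.

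By concavity, the expected number of occupied strata at any time is at most $N\{1-(1-1/N)^N\}$, which is at most $3N/4$ for $N\ge2$. Therefore
$$
\cI=\frac1T\sum_{t,i}E\{(1-n_{it}^{-1})\pi_{it}(1-\pi_{it})\}\ge\pi_*N/4 .
$$
The $w_{it}$ are martingale differences in $t$, so conditioning on all treatments and covariates gives $V\ge v_*\cI$. Corollary \ref{c1}(a) then yields asymptotically nominal coverage \emph{for every sequence $T=T(N)$}.

Suppose further that $E(b\mid\bh_t,z_t=1)-E(b\mid\bh_t,z_t=0)\ge\Delta$ for a fixed $\Delta>0$. This difference is the factor that links the point effect to $\phi$. Conditioning on the histories at time $t$ gives
$$
E(w_{it}b_{(i)})\ge\Delta T^{-1/2}E\{(1-n_{it}^{-1})\pi_{it}(1-\pi_{it})\},
$$
so $J\ge\Delta\sqrt T\,\cI$. Corollary \ref{c1}(b) applies as soon as $\|b-Eb\|_q=o(\sqrt{NT})$. This always holds if $T=o(N)$, and it holds for every $T$ if $\|b-Eb\|_q=O(\sqrt T)$.

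The standard error $\sqrt V/J$ is then $O\{(NT)^{-1/2}\}$. This order cannot be improved over the class considered. Indeed, with treatments assigned by fair coins and $y$ normal with mean $\phi(b-T/2)$ and variance one, the Fisher information is $NT/4$.

\section{Concluding Remarks}
Exact independence of the estimated point effects requires both normal outcomes and a balance of variances. In large samples, balance alone gives independence in the sense of (\ref{indep}). Without balance, the error of the independence formula obeys the sharp bounds (\ref{sharp}), and the estimate (\ref{vhat}) removes it. None of these bounds deteriorates as the treatment sequence gets longer.

Some limitations remain. The strata are discrete, and the coefficients in Section 4 must be chosen in advance or from separate data. We do not claim that $\hat\phi$ attains the semiparametric efficiency bound, or that the exponent $\delta$ is optimal for finite $q$. For dynamic treatment sequences, $\ell$ usually has to be estimated, and that error is not covered by Corollary \ref{c1}.

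\section*{Supplementary Material A}

Let $\cF_t$ be generated by the histories $\bh_{it}$ of all units, and $\cG_t$ by these and the treatments $z_{it}$. Let $\cG_{T+1}$ be generated by all the data, and put $\mu_{T+1}=u$.

\subsection*{Proof of Proposition \ref{p1} in Section 3.1}
Two strata are either disjoint or nested, and scores of disjoint strata are independent. Let $\bh$ at time $t$ lie inside $\bh'$ at time $s<t$, and let $z_s$ be the treatment at time $s$ recorded in $\bh$. Write $\bar\sigma^2(\cdot)$ for a stratum average of $\sigma_i^2$. By (\ref{score}),
$$
\cov\{U(\bh',z'),U(\bh,z)\}=\{I(z_s=z')-\widehat\pr(z'\mid\bh')\}\,n(\bh,z)\{\bar\sigma^2(\bh,z)-\bar\sigma^2(\bh)\}.
$$
The first factor is nonzero for some $z'$ exactly when $\bh'$ is split. The remaining factor vanishes when $\bh$ is not split. This proves (a).

The Darmois--Skitovich theorem states that if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both is normal or constant (Kagan et al.\ 1973, Chapter 3). If $\bh$ and $\bh'$ are both split, every unit of $\bh$ has a nonzero coefficient in $U(\bh',z_s)$, and in $U(\bh,z)$ for any $z$ observed in $\bh$. This gives necessity in (b).

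Conversely, divide each $\mathbf U_t$ into the contribution of the units that belong to some resplit stratum and a remainder. The first parts are jointly normal and uncorrelated, hence independent. Every other unit contributes to at most one $\mathbf U_t$. So $\mathbf U_1,\ldots,\mathbf U_T$ are independent. \hfill$\square$

\subsection*{Proof of Theorem \ref{t1} in Section 3.2}
\emph{Part (a).} Given $\cF_t$, the treatments at time $t$ are independent, and by (\ref{assign}) they are identically distributed within a stratum. Permuting them within a stratum preserves the counts. So the $w_{it}$ of a stratum have a common conditional mean, and since they sum to zero,
\begin{equation}\label{md}
E(w_{it}\mid\cF_t)=0 .
\end{equation}
Write $L_t=L_t^0+L_t^1$, where $L_t^0=\sum_iw_{it}m_{it}$ and $L_t^1=\sum_iw_{it}(u_i-\mu_{it})$. Then $E(L_t^0\mid\cF_t)=0$ and $E(L_t^1\mid\cG_t)=0$, so $E(L_t)=0$.

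Let $s<t$. The units are independent given $\cG_t$, and $\eta_{is}$ is $\cG_t$-measurable. Hence $E(L_sL_t^1\mid\cG_t)=\sum_iw_{is}w_{it}v_{it}$. In Case P, $L_t^0=0$, because $m_{it}$ is constant in a stratum. In Case N, $E(L_s\mid\cG_t)=\sum_iw_{is}m_{it}$ is $\cF_t$-measurable, so $E(L_sL_t^0)=0$. This proves (\ref{cov}). Under balance, $w_{is}v_{it}$ is $\cF_t$-measurable, and (\ref{md}) makes (\ref{cov}) zero.

For the converse, let $\bh$ be a history at time $t\ge2$ that begins with $(\bh_1,z_1)=(\bh',z')$. Conditioning on $\cF_t$ in (\ref{cov}) shows that $\cov\{U(\bh',z'),U(\bh,z)\}$ equals
$$
\pr(z\mid\bh)\{v_t(\bh,z)-E(v_t\mid\bh)\}\;E\big[\{n(\bh)-1\}^+\{1-\widehat\pr(z'\mid\bh')\}\big].
$$
The last expectation is positive for $N\ge3$. So zero covariance for all $z$ forces balance.

\emph{Part (b).} Fix a unit and omit its subscript. By (\ref{md}), $M_t=\sum_{s\le t}w_s$ is a $\cG_t$-martingale. Put $[M]_t=\sum_{s\le t}w_s^2$. Let $\tilde v_t$ be $v_t$ less the smallest of all the stratum variances, and put $\tilde v_{T+1}=0$. By the law of total variance, $\tilde v_t$ is a supermartingale, and its values lie in $[0,\omega]$.

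For an adapted process $X$ with $X_0=0$, summation by parts gives
$$
\mathcal A(X):=\sum_{t=1}^TE\{\tilde v_t(X_t-X_{t-1})\}=\sum_{t=1}^TE\big[\{\tilde v_t-E(\tilde v_{t+1}\mid\cG_t)\}X_t\big].
$$
The second form shows that the linear functional $\mathcal A$ is monotone. The first shows that $\mathcal A(X)\le\omega E(X_T)$ when $X$ is nondecreasing.

The increments of $M^2-[M]$ are $2M_{t-1}w_t$ and have mean zero. By (\ref{cov}), the middle term of (\ref{sharp}) is therefore the sum over units of $\mathcal A(M^2-[M])$. Since $-[M]_t\le M_t^2-[M]_t\le\max_{s\le t}M_s^2$, Doob's inequality gives
$$
-\omega E[M]_T\le\mathcal A(M^2-[M])\le\omega E\max_{t\le T}M_t^2\le4\omega E[M]_T .
$$
Summing over units proves (\ref{sharp}).

\emph{Sharpness.} We use martingales that rise slowly until a single downward jump, as in the classical extremal examples for Doob's inequality (Dubins \& Gilat 1978). Work in Case P with $T=k+1$. Let the $z_t$ be independent Bernoulli variables with mean $p$, and let $\tau$ be the first $t$ with $z_t=1$, or $\infty$ if there is none. Take
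$$
c_t=\lambda_tI(\tau\ge t)(p-z_t)\quad(t\le k),\qquad c_T=0 .
$$
Then $E(c_t\mid\bh_t)=0$ and $E(c_t^2)=p(1-p)^t\lambda_t^2$. As $N\to\infty$, $w_{it}-c_{it}$ is bounded and tends to zero in probability. So the middle term of (\ref{sharp}), divided by $\cI$, tends to
$$
\varrho=2\sum_{s<t\le k}E(c_sc_tv_t)\Big/\sum_{t\le k}E(c_t^2).
$$

For the upper bound, let the covariates $x_t$ be fair signs and let $y_0$ be standard normal, all independent of each other and of the treatments. Put
$$
y=y_0+\sqrt p\sum_{t=1}^{k-1}I(\tau>t)x_t+I(\tau>k)x_k .
$$
Given all treatments and covariates, $y$ is normal with variance $v_T=1$. Since $p\sum_{s=t}^{k-1}(1-p)^{s-t}+(1-p)^{k-t}=1$, we have $v_t=1+I(\tau>t)$ for $t\le k$. Thus $\omega=1$ and $E(c_sc_tv_t)=p^2\lambda_s\lambda_t(1-p)^t$. With $\rho=\sqrt{1-p}$ and $\lambda_t=\rho^{-t}$,
$$
\varrho=\frac{2p}{k}\sum_{s<t\le k}\rho^{t-s}\longrightarrow\frac{2p\rho}{1-\rho}=2\rho(1+\rho)\qquad(k\to\infty).
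$$
This tends to $4$ as $p\to0$.

For the lower bound, put $y=I(\tau\le k)y_0$. Then $v_t=\pr(\tau\le k\mid\mathbf z_1^t)$, $\omega=1$ and $E(c_sc_tv_t)=-p^2\lambda_s\lambda_t(1-p)^k$. Take $\lambda_t=(1-p)^{-t}$. The denominator of $\varrho$ is then $\Sigma=p\sum_t\lambda_t=(1-p)^{-k}-1$. The numerator is
$$
-(1-p)^k\Big(\Sigma^2-p^2\sum_t\lambda_t^2\Big)\le-(1-p)^k\Sigma^2+p\Sigma .
$$
Hence $\varrho\le-1+(1-p)^k+p$. Let $k\to\infty$ and then $p\to0$. \hfill$\square$

\subsection*{Proof of Theorem \ref{t2} in Section 4.2}
Following Chatterjee (2008), we use Stein's method to reduce the normal approximation to a variance bound, which we obtain from the Efron--Stein inequality. The main work is to bound the effect of deleting one unit, uniformly in $T$.

We use Doob's inequality and the following known results, in which $1<p<\infty$.
\begin{itemize}
\item \emph{Burkholder's inequality.} For a martingale $X$ in a Euclidean space with $X_0=0$, the $L^p$ norms of $\max_t|X_t|$ and $(\sum_t|X_t-X_{t-1}|^2)^{1/2}$ are comparable, with constants depending only on $p$ (Burkholder 1988, combined with Doob's inequality).
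\item \emph{Vector-valued Doob inequality.} For nonnegative random variables $X_l$,
$$
\Big\|\Big\{\sum_l\max_tE(X_l\mid\cG_t)^2\Big\}^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum_lX_l^2\Big)^{1/2}\Big\|_p
$$
(Hyt\"onen et al.\ 2016, Section 3.2).
\item \emph{Efron--Stein inequality.} If $\Gamma^{(j)}$ does not depend on unit $j$, then $\var(\Gamma)\le\sum_jE(\Gamma-\Gamma^{(j)})^2$ (Boucheron et al.\ 2013, Theorem 3.1).
\item \emph{Stein's bound.} $d_W(W,Z)\le\sup_f|E\{f'(W)-Wf(W)\}|$, over all $f$ such that $|f'|\le1$ and $f'$ has Lipschitz constant $2$ (Chen et al.\ 2011, Lemma 2.4).
\item \emph{Schur's test.} A nonnegative matrix with all row and column sums at most $C$ has operator norm at most $C$.
\end{itemize}
Below, constants $C$ depend only on the exponents in use.

\subsubsection*{Step 1: unbiasedness}
Let $e_t=c_t(g_t,z_t)-E\{c_t(g_t,z_t)\mid\bh_t\}$. By (\ref{assign}), $c_{it}-c_{jt}=e_{it}-e_{jt}$ within a stratum. Also $a_{it}$ is constant within a stratum. Since $E(r_t\mid\bh_t,z_t)=m_t$,
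\begin{equation}\label{e}
|e_t|\le a_t,\qquad E(e_t\mid\bh_t)=0,\qquad E(e_tr_t\mid\bh_t)=0 .
\end{equation}
Let $d_{kl,t}$ be the term of $d_{kl}$ at time $t$. By (\ref{e}), it has mean zero given $\bh_{kt}$, $\bh_{lt}$ and all the data of the other units. In particular $E(L)=0$.

If $\{i,j\}$ is disjoint from $\{k,l\}$ and $s\le t$, then $d_{ij,s}$ is a function of these conditioning variables. Hence $E(d_{ij,s}d_{kl,t})=0$, and by symmetry the same holds for $s>t$. Finally, $L^2-\hat V$ is the sum of the products $d_{ij}d_{kl}$ over disjoint pairs. This proves (a).

\subsubsection*{Step 2: local statistics}
Consider nonrandom numbers $\kappa_A(i,k,l)$, defined for sets $A$ of units and equal to zero unless $i,k,l\in A$. Suppose that, for an absolute constant $C$,
\begin{equation}\label{kernel}
|\kappa_A(i,k,l)-\kappa_{A\setminus j}(i,k,l)|\le Cn^{1-\#\{i,j,k,l\}}\qquad(i,j,k,l\in A),
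\end{equation}
where $n$ is the size of $A$ and $\#$ counts distinct indices. We call the vector $G=(G_1,\ldots,G_N)$ with
$$
G_i=\sum_t\sum_{k,l}\kappa_{A_{it}}(i,k,l)\,e_{kt}r_{lt}
$$
a \emph{local statistic}. It is linear in the response $u$.

We need three examples. Bars denote averages over $A_{it}$, and $\zeta$ is a fixed vector of signs. Put
$$
F_i=\sum_te_{it}(r_{it}-\bar r_{it}),\qquad H_i^\zeta=\sum_j\zeta_jd_{ij},
$$
$$
D_i=\sum_{t:\,n_{it}\ge2}\frac{n_{it}}{n_{it}-1}(e_{it}-\bar e_{it})(r_{it}-\bar r_{it}).
$$
With $I_{ik}=I(i=k)$ and $\bar\zeta_A$ the average of $\zeta$ over $A$, their kernels are
\begin{align*}
F:&\quad I_{ik}I_{il}-\frac{I_{ik}}{n},\\
H^\zeta:&\quad \bar\zeta_AI_{ik}I_{il}-\frac{\zeta_lI_{ik}+\zeta_kI_{il}-\zeta_kI_{kl}}{n},\\
D:&\quad \frac{n}{n-1}I_{ik}I_{il}-\frac{I_{ik}+I_{il}}{n-1}+\frac1{n(n-1)}\qquad\mbox{(zero if $n=1$)}.
\end{align*}
Each term has the form $\beta(A)\chi(i,k,l)$, with the following properties for some $\gamma\in\{0,1,2\}$. First, $|\chi|\le1$, and $\chi$ vanishes unless $\#\{i,k,l\}\le\gamma+1$. Second, $|\beta(A)|\le Cn^{-\gamma}$, which gives (\ref{kernel}) for $j\in\{i,k,l\}$. Third, $|\beta(A)-\beta(A\setminus j)|\le Cn^{-\gamma-1}$ for $n\ge2$, which gives (\ref{kernel}) for the other $j$. So all three statistics are local.

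We have $L=\sum_iF_i$. By the updating formula for a sample covariance, $L-D_i$ is the statistic $L$ computed without unit $i$. Moreover,
\begin{equation}\label{hutch}
\hat V=|H^{\mathbf 1}|^2-\tfrac12\,2^{-N}\sum_{\zeta\in\{-1,1\}^N}|H^\zeta|^2,
\end{equation}
where $\mathbf 1=(1,\ldots,1)$.

For a general local statistic, put
$$
\Lambda_t(j,i,k,l)=\kappa_{A_{it}}(i,k,l)-\kappa_{A_{it}\setminus j}(i,k,l),\qquad
\nabla_{ji}=\sum_t\sum_{k,l}\Lambda_t(j,i,k,l)e_{kt}r_{lt}.
$$
Then $G_i-\nabla_{ji}$ does not depend on unit $j$, and $\nabla_{jj}=G_j$. The array $\Lambda_t$ is $\cF_t$-measurable and vanishes unless its four indices share a stratum at time $t$. Four indices have $15$ patterns of equalities. With one index fixed, a pattern with $\gamma$ distinct values occurs at most $n^{\gamma-1}$ times in a stratum of size $n$. Hence (\ref{kernel}) implies that
\begin{equation}\label{sums}
\mbox{the sum of $|\Lambda_t|$ over any three indices is at most $C$.}
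\end{equation}

\subsubsection*{Step 3: moment bounds that do not depend on $T$}
Let $Q_l^2=\sum_{t=1}^T(\mu_{l,t+1}-\mu_{lt})^2$ and $Y^2=\sum_{l,t}\eta_{lt}^2$. The $\eta_t$ are among the increments of the martingale $m_1,\mu_1,m_2,\mu_2,\ldots,u$. For $p\ge2$, the inequalities of Burkholder and Minkowski therefore give
\begin{equation}\label{QY}
\|Q_l\|_p\le C\|u\|_p,\qquad \|Y\|_p\le C\sqrt N\|u\|_p .
\end{equation}
For $\xi\in\mathbb R^N$ with $|\xi|\le1$, Schur's test with (\ref{sums}), followed by the Cauchy--Schwarz inequality with (\ref{norm}), gives
\begin{equation}\label{eta}
\sum_{t,j,i,k,l}|\xi_j\Lambda_t(j,i,k,l)e_{kt}\eta_{lt}|
\le C\sum_t\Big(\sum_j\xi_j^2a_{jt}^2\Big)^{1/2}\Big(\sum_l\eta_{lt}^2\Big)^{1/2}\le CY .
\end{equation}

Next, let $\psi_{lt}$ be $\cG_t$-measurable vectors with $E(\psi_{lt}\mid\cF_t)=0$, and let $\Psi_{lt}=\sum_{s\le t}\psi_{ls}$. Since $r_t=m_t+\sum_{s\ge t}(\mu_{s+1}-\mu_s)$,
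\begin{equation}\label{dec}
\sum_{t,l}\psi_{lt}r_{lt}=\sum_t\Big(\sum_l\psi_{lt}m_{lt}\Big)+\sum_{t,l}\Psi_{lt}(\mu_{l,t+1}-\mu_{lt}).
\end{equation}
The first sum on the right is a martingale in $t$. The second is a martingale in the lexicographic order of $(t,l)$, if we pass from $\cG_t$ to $\cG_{t+1}$ by revealing one unit at a time.

\begin{LL}\label{l1}
For $p>2$, a local statistic satisfies $E|G|^2\le CN\|u\|_p^2$. The same bound holds if $r_{lt}$ is replaced by $u_l$ in the definition of $G$.
\end{LL}

\noindent\emph{Proof.} Use (\ref{dec}), with $i$th coordinate of $\psi_{lt}$ equal to $\sum_k\Lambda_t(i,i,k,l)e_{kt}$. By Schur's test, (\ref{norm}) and Doob's inequality, the first martingale has second moment at most
$$
CE\sum_{t,l}a_{lt}^2m_{lt}^2\le CN\,E\max_tm_t^2\le CN\|u\|_2^2 .
$$
The second has second moment at most $\sum_lE(Q_l^2\max_t|\Psi_{lt}|^2)$. By (\ref{sums}), $|\psi_{lt}|\le Ca_{lt}$. So Burkholder's inequality and (\ref{norm}) bound the $L^{2p/(p-2)}$ norm of $\max_t|\Psi_{lt}|$ by $C$. H\"older's inequality and (\ref{QY}) now give the first claim. By (\ref{eta}), restricted to $i=j$, replacing $r_{lt}$ by $u_l$ changes $G$ by a vector of norm at most $CY$. This gives the second claim. \hfill$\square$

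\begin{LL}\label{l2}
Suppose that $|u|\le1$. For a local statistic, put
$$
R=\max_j\Big(\sum_i\nabla_{ji}^2\Big)^{1/2},\qquad S=\max_{f\in[-1,1]^N}|\nabla f| .
$$
Then $\|R\|_4\le CN^\varepsilon$ for every $\varepsilon>0$, and $\|S\|_4\le C\sqrt N$.
\end{LL}

\noindent\emph{Proof.} Fix $j$ and $p\ge4$. Row $j$ of $\nabla$ has the form (\ref{dec}), with $i$th coordinate of $\psi_{lt}$ equal to $\sum_k\Lambda_t(j,i,k,l)e_{kt}$. By (\ref{sums}), $\sum_l|\psi_{lt}|\le Ca_{jt}$. So the first martingale has $L^p$ norm at most $C$, by Burkholder's inequality and (\ref{norm}). The second has $L^p$ norm at most
$$
C\,\big\|\max_lQ_l\big\|_{2p}\ \Big\|\Big(\sum_l\max_t|\Psi_{lt}|^2\Big)^{1/2}\Big\|_{2p}.
$$
The first of these norms is at most $CN^{1/(2p)}$ by (\ref{QY}). For the second, apply the vector-valued Doob inequality to $X_l=|\Psi_{lT}|$. The stacked vector $(\Psi_{lt})_{l\le N}$ is a martingale whose increments have norm at most $Ca_{jt}$, so $\|(\sum_lX_l^2)^{1/2}\|_{2p}\le C$. Thus each row has $L^p$ norm at most $CN^{1/(2p)}$, and $\|R\|_p\le CN^{3/(2p)}$. Taking $p$ large proves the first claim.

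For the second claim, write $r_{lt}=u_l-\eta_{lt}$. By (\ref{eta}),
$$
S\le CY+\sup\Phi(\xi,f,f^*),\qquad \Phi=\sum_{t,k}e_{kt}\beta_{kt},\qquad
\beta_{kt}=\sum_{j,i,l}\Lambda_t(j,i,k,l)\xi_jf_if^*_l ,
$$
where the supremum is over $|\xi|\le1$ and $f,f^*\in[-1,1]^N$. Here the free vector $f^*$ has replaced the responses, which depend on the future.

For fixed $(\xi,f,f^*)$, the $\beta_{kt}$ are $\cF_t$-measurable. By Schur's test, (\ref{sums}) and (\ref{norm}),
$$
\sum_{t,k}a_{kt}^2\beta_{kt}^2\le C\sum_{t,j}a_{jt}^2\xi_j^2\le C .
$$
Given $\cF_t$, the $e_{kt}$ are independent, centred and bounded by $a_{kt}$. Hoeffding's lemma, applied successively in $t$, gives
$$
E\exp\Big(\lambda\Phi-\frac{\lambda^2}2\sum_{t,k}a_{kt}^2\beta_{kt}^2\Big)\le1
$$
for all $\lambda$. Hence $\pr(\Phi>x)\le\exp(-x^2/C)$ for $x>0$.

The form $\Phi$ is linear in each argument. So $f$ and $f^*$ may be restricted to sign vectors. At the cost of a factor $2$, $\xi$ may be restricted to a $1/2$-net of the unit sphere with at most $5^N$ points. A union bound over these $20^N$ triples gives $\|\sup\Phi\|_4\le C\sqrt N$. Together with (\ref{QY}), this proves the claim. \hfill$\square$

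\begin{LL}\label{l3}
Suppose that $|u|\le1$, and let $G$ and $\tilde G$ be local statistics. Then $\Gamma=\sum_iG_i\tilde G_i$ has standard deviation at most $CN^{1/2+\varepsilon}$ for every $\varepsilon>0$.
\end{LL}

\noindent\emph{Proof.} The variable $\Gamma^{(j)}=\sum_i(G_i-\nabla_{ji})(\tilde G_i-\tilde\nabla_{ji})$ does not depend on unit $j$, and
$$
\Gamma-\Gamma^{(j)}=(\nabla\tilde G)_j+(\tilde\nabla G)_j-\sum_i\nabla_{ji}\tilde\nabla_{ji}.
$$
Since $\max_i|G_i|\le R$ and $\max_i|\tilde G_i|\le\tilde R$, the vector of these differences has norm at most $S\tilde R+\tilde SR+\sqrt NR\tilde R$. The Efron--Stein inequality, the Cauchy--Schwarz inequality and Lemma \ref{l2} finish the proof. \hfill$\square$

\subsubsection*{Step 4: bounded responses}
Given $\bh_{it}$ and the data of all other units, $A_{it}$ is fixed, and the term of $F_i$ at time $t$ has mean zero by (\ref{e}). So $F_i$ has mean zero given the other units. Since $L-D_i$ is a function of those units, $V=\sum_iE(F_iL)=E(\Gamma)$, where $\Gamma=\sum_iF_iD_i$. For any response and $p>2$, Lemma \ref{l1} then gives
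\begin{equation}\label{L2}
\|L\|_2\le C\sqrt N\|u\|_p .
\end{equation}
Let $W=L/\sqrt V$, and let $f$ be as in Stein's bound. By the same conditioning,
$$
E\{Wf(W)\}=V^{-1/2}\sum_iE\big[F_i\{f(W)-f(W-V^{-1/2}D_i)\}\big].
$$
A Taylor expansion at $W$ yields
$$
d_W(W,Z)\le V^{-1}E|\Gamma-V|+V^{-3/2}\sum_iE(|F_i|D_i^2).
$$
Now suppose that $|u|\le B$. Lemmas \ref{l2} and \ref{l3}, applied to $u/B$, give
\begin{equation}\label{b1}
d_W(W,Z)\le CB^2N^{1/2+\varepsilon}V^{-1}+CB^3N^{1+\varepsilon}V^{-3/2}.
\end{equation}
Also, by (\ref{hutch}), Lemma \ref{l3} and part (a),
\begin{equation}\label{b2}
E|\hat V-V|\le CB^2N^{1/2+\varepsilon}.
\end{equation}

\subsubsection*{Step 5: truncation}
Neither $L$ nor $\hat V$ changes when a constant is added to $u$. So we may assume $Eu=0$ and $\sigma=1$. Then (\ref{L2}) gives $\nu\le C$.

Put $B=N^{1/(q+4)}$. Both $B^{1-q/2}$ and $B^3N^{-1/2}$ equal $N^{-(q-2)/(2q+8)}$. We can therefore choose $p\in(2,q)$ and $\varepsilon>0$, depending only on $q$ and $\delta$, such that
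$$
B^{1-q/p}\le N^{-\delta},\qquad B^3N^{\varepsilon-1/2}\le N^{-\delta}.
$$
Let $u^\circ=uI(|u|\le B)$, and mark its statistics by a circle. Steps 1--4 apply to $u^\circ$ and to $u-u^\circ$, because they hold for arbitrary responses. We have $\|u-u^\circ\|_p\le B^{1-q/p}\le N^{-\delta}$.

By linearity, Lemma \ref{l1} and the Cauchy--Schwarz inequality, every local statistic satisfies $E\big||G|^2-|G^\circ|^2\big|\le CN^{1-\delta}$. By (\ref{hutch}), $E|\hat V-\hat V^\circ|\le CN^{1-\delta}$, and by (a) the same bound holds for $|V-V^\circ|$. Adding (\ref{b2}) for $u^\circ$ proves (b).

By (\ref{L2}), $\|L-L^\circ\|_2\le C_1N^{1/2-\delta}$ for a constant $C_1$. If $\sqrt\nu<2C_1N^{-\delta}$, then $d_W(W,Z)\le2\le4C_1\nu^{-1/2}N^{-\delta}$. Otherwise $V^\circ\ge V/4$, and
$$
\|W-W^\circ\|_2\le2\|L-L^\circ\|_2/\sqrt V\le2C_1\nu^{-1/2}N^{-\delta}.
$$
With (\ref{b1}) for $u^\circ$, we obtain in both cases
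$$
d_W(W,Z)\le C(\nu^{-1/2}+\nu^{-1}+\nu^{-3/2})N^{-\delta}.
$$
Since $\nu\le C$, this proves (c). \hfill$\square$

\subsection*{Proof of Corollary \ref{c1} in Section 4.3}
For a unit vector $\xi\in\mathbb R^K$, the coefficients of $\xi'\mathbf L(\phi)/\sqrt K$ satisfy (\ref{norm}). So Theorem \ref{t2} applies uniformly in $\xi$. Its part (b) and polarization show that the eigenvalues of $\mathbf V/(N\sigma^2)$ are bounded and that $\hat{\mathbf V}(\phi)-\mathbf V=o_p(N\sigma^2)$. Its part (c) and the Cram\'er--Wold device show that $\mathbf V^{-1/2}\mathbf L(\phi)$ is asymptotically standard normal. This proves (a).

Put $\sigma_b=\|\mathbf b-E\mathbf b\|_q$. Each entry of $\hat{\mathbf J}$ is a statistic (\ref{L}) with $r_{it}$ replaced by a coordinate of $\mathbf b_{(i)}-E\mathbf b$. Deleting unit $j$ changes it by the corresponding $D_j$. The Efron--Stein inequality and the second claim of Lemma \ref{l1} give $\hat{\mathbf J}-\mathbf J=O_p(\sqrt N\sigma_b)$. Hence $\hat{\mathbf J}\mathbf J^{-1}$ tends to the identity matrix in probability, and
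$$
\hat\phi-\phi=\hat{\mathbf J}^{-1}\mathbf L(\phi)=O_p(\sigma\sqrt N|\mathbf J^{-1}|).
$$
In particular, $\sigma_b|\hat\phi-\phi|=o_p(\sigma)$.

By Lemma \ref{l1} again, replacing $\phi$ by $\hat\phi$ changes $H^{\mathbf 1}$ by a vector of norm $|\hat\phi-\phi|\,O_p(\sqrt N\sigma_b)=o_p(\sigma\sqrt N)$. The same holds for $H^\zeta$ in root mean square over $\zeta$. At the true $\phi$, these statistics have norms $O_p(\sigma\sqrt N)$. So (\ref{hutch}) and polarization give $\hat{\mathbf V}(\hat\phi)-\mathbf V=o_p(N\sigma^2)$.

Scale $\ell$ so that $\xi'=\ell'\mathbf J^{-1}$ has norm one. Then $\ell'\hat{\mathbf J}^{-1}=\xi'+o_p(1)$. The statistic in (b) therefore equals $\xi'\mathbf L(\phi)/(\xi'\mathbf V\xi)^{1/2}+o_p(1)$, and Theorem \ref{t2}(c) completes the proof. \hfill$\square$

\section*{References}
\begin{description}
\item Aronow, P. M., Samii, C. \& Assenova, V. A. (2015). Cluster-robust variance estimation for dyadic data. \emph{Political Analysis} 23, 564--577.
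\item Boucheron, S., Lugosi, G. \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.
\item Cattaneo, M. D., Jansson, M. \& Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
\item Chen, L. H. Y., Goldstein, L. \& Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Dubins, L. E. \& Gilat, D. (1978). On the distribution of maxima of martingales. \emph{Proc. Amer. Math. Soc.} 68, 337--338.
\item Hyt\"onen, T., van Neerven, J., Veraar, M. \& Weis, L. (2016). \emph{Analysis in Banach Spaces, Volume I}. Springer.
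\item Kagan, A. M., Linnik, Yu. V. \& Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Lai, J. (2014). The Bellman functions of the Carleson embedding theorem and the Doob's martingale inequality. arXiv:1411.5408.
\item Lewis, G. \& Syrgkanis, V. (2020). Double/debiased machine learning for dynamic treatment effects via $g$-estimation. arXiv:2002.07285.
\item Qiu, X. et al.\ (2024). Clarifying the role of the Mantel--Haenszel risk difference estimator in randomized clinical trials. arXiv:2408.12541.
\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\item Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods} 23, 2379--2412.
\item Robins, J. M., Breslow, N. \& Greenland, S. (1986). Estimators of the Mantel--Haenszel variance consistent in both sparse data and large-strata limiting models. \emph{Biometrics} 42, 311--323.
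\item Wang, X. \& Yin, L. (2020a). New $G$-formula for the sequential causal effect and blip effect of treatment in sequential causal inference. \emph{Ann. Statist.} 48, 138--160.
\item Wang, X. \& Yin, L. (2020b). Hypothesis testing of blip effects in sequential causal inference. arXiv:2002.00158.
\item Yin, L. \& Wang, X. (2014). Parametric sequential causal inference in point parametrization. arXiv:1411.1194.
\item Zeng, Z., Balakrishnan, S., Han, Y. \& Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{description}

\end{document}
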